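# Per-Flow Regulators after Packet Elimination Can Cause Delays Exponential in the Number of Hops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-sensitive networks replicate packets and eliminate the duplicates where redundant paths merge. Thomas, Mifdaoui and Le Boudec proved that a per-flow regulator placed after the elimination at most doubles the delay bound. Repeating their argument over $h$ hops gives a bound exponential in $h$. We show that this growth is real. We consider one flow of equal-size packets and lossy FIFO links with positive jitter. Every vertex eliminates duplicates and then applies the same leaky-bucket shaping curve. On a ladder with two rails, the worst-case delay is $2^{\Theta(h)}$, however much the shaping rate and burst are over-provisioned. As the number of rails increases, the base of the exponential tends to exactly $1+r/\rho$, where $r$ is the source rate and $\rho\ge r$ the shaping rate. In contrast, the delay is at most quadratic in the size of a series-parallel graph. It is linear in the number of hops on any acyclic graph if the regulators serve the lowest sequence number first.

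## 1 Introduction

IEEE TSN and IETF DetNet protect a flow by sending copies of each data unit over several paths [2], [3]. Where paths merge, a packet-elimination function (PEF) keeps the first copy. Its output is bursty and out of order, so it is natural to place a regulator after it.

Thomas, Mifdaoui and Le Boudec [1] analyzed this combination. They proved that an interleaved regulator can have unbounded delay. For a per-flow regulator (PFR) with a leaky-bucket shaping curve, they proved that an upstream delay interval $[d,D]$ becomes at worst $[d,2D-d]$ [1, Thm. 3]. They also gave a single redundant section that attains this bound.

Their model allows elimination at every hop. The factor two then compounds, and the bound is of order $2^h$ after $h$ hops. One could expect this to be an artifact, because the worst cases of successive regulators might be incompatible. One could also expect a faster regulator to remove the problem. We determine how far either improvement can go.

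For one flow of equal-size packets, with lossy links of positive jitter and the same PFR at every vertex, we prove the following.

- On a ladder with two rails, the worst-case delay is exponential for every leaky-bucket shaping curve that admits the source (Theorem 1). No fixed over-provisioning restores a polynomial bound.
- Suppose the regulators enforce the exact period of the source and the jitter is at least two periods. Then at most three state changes per link suffice to multiply the delay by about $3/2$ every two hops (Theorem 2).
- For wide ladders, the base of the exponential tends to $1+r/\rho$ (Theorem 3). In particular, the factor two of [1, Thm. 3] cannot be reduced, even on average over a long path.
- Packet-ordering functions with safe timeouts at every vertex do not help (Proposition 2). Series-parallel topologies do (Theorem 4), and so does a change of service order in the regulator (Proposition 3).

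Section 2 illustrates the mechanism. Section 3 discusses earlier work, and Section 4 gives the model. Section 5 presents the lower bounds, and Section 6 examines remedies. The proofs are in the appendices.

## 2 Illustration of the Issue

Consider a source that emits data unit $n$ in slot $n$, and regulators that release one packet per slot. Two vertices $u$ and $v$ output the flow with delays 0 and 2. Both feed $u'$ and $v'$, which both feed $u''$ and $v''$. These links have no delay, but they can lose packets. Table 1 shows one trajectory.

**Table 1.** Data unit output by each vertex in each slot.

| Slot | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $u$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
| $v$ | | | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
| $u'$ | | | 0 | 2 | 1 | 3 | 6 | 7 | 8 | 9 |
| $v'$ | | | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
| $u''$ | | | | | | | 6 | 7 | 8 | 9 |
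| $v''$ | | | 0 | | 1 | 2 | 3 | 4 | 5 | 6 |

Vertex $u'$ receives units 0 and 1 from $v$ while it receives units 2 and 3 from $u$. Its regulator interleaves them, so unit 1 leaves $u'$ later than it leaves $v'$. Vertex $v''$ misses the earlier copy and takes the later one, which collides with unit 2. All subsequent units are then one more slot late.

The two rails now have delays 0 and 3, and the process can start again with a larger gap.

This trajectory relies on a source that saturates the regulators. If the regulators are much faster than the source, their queues drain and the trajectory fails. Overcoming this is the main difficulty in Theorem 1.

## 3 Related Work

Along a single FIFO path, per-flow reshaping does not increase the worst-case delay, and end-to-end bounds are sums of per-hop bounds [4], [9]. Very large delays are known under aggregate scheduling [10] and in adversarial queuing [11]. Those constructions use many competing flows. Ours use one flow, which is reshaped at every hop.

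The closest work is [1]. We use its model and its observation that a switch from a slow path to a fast path creates a double-rate burst. Maile et al. [6] also quantify this burst. The PFR example in [1] concerns one redundant section, and we know of no lower bound that compounds over successive regulators.

Later work on regulators after non-FIFO systems concerns the interleaved regulator. Thomas and Le Boudec [7] study its instability and its service curves. Lübeck et al. [8] avoid the instability in simulations by increasing the rate or the burst, or by separating the flows. Theorem 1 shows a limit of such measures when elimination is repeated: it holds with a dedicated queue and any fixed rate and burst.

Mohammadpour and Le Boudec [5] determine the timeout that a re-sequencing buffer needs and its cost under losses. Proposition 2 is a simple iteration of their observations.

## 4 System Model

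**Flow.** The data units have length $L$ and are numbered in order of emission. The source is constrained by the leaky bucket $\gamma_{r,b}:t\mapsto rt+b$, with $b\ge L$. Our lower bounds use periodic sources, which also satisfy $\gamma_{r,L}$.

**Edges.** The flow follows a directed acyclic graph. Each vertex sends a copy of each packet on every outgoing edge. An edge is FIFO and can lose any packet. It delays the others by an amount in $[d,d+J]$, where $J>0$.

**Vertices.** Every vertex other than the source contains an ideal PEF, which forwards the first copy of each data unit without delay. The PEF is followed by a PFR with shaping curve $\gamma_{\rho,b}$, where $\rho\ge r$. We write $\eta=r/\rho$. Simultaneous arrivals on different edges are ordered by an arbitrary rule, on which our results do not depend.

Let $\varphi(k)=|(k+1)L-b|^+/\rho$, where $|x|^+=\max(x,0)$. Packet times $t_1\le t_2\le\cdots$ are $\gamma_{\rho,b}$-constrained if and only if $t_i-t_j\ge\varphi(i-j)$ for all $j\le i$. The PFR is FIFO and outputs the earliest such sequence. As $\varphi$ is superadditive, arrival times $a_1\le a_2\le\cdots$ give the departure times

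$$e_i=\max_{j\le i}\,\bigl(a_j+\varphi(i-j)\bigr).\tag{1}$$

**Ladders.** The ladder $\Lambda(w,h)$ has $h$ levels of $w$ vertices. The source is joined to every vertex of level 1, and every vertex of a level is joined to every vertex of the next. The $j$-th vertices of all levels form a *rail*.

All paths to level $i$ have $i$ edges. We subtract $id$ from all times at level $i$, which amounts to taking $d=0$, and call the resulting delay the *excess delay*. We denote by $W(w,h)$ the supremum, over all trajectories, of the excess delay of a packet output at level $h$. It is nondecreasing in $h$.

As in [1], delays refer to data units that are not lost. The trajectories of Theorems 1 and 3 lose some data units altogether. That of Theorem 2 does not.

## 5 Exponential Delays in Ladders

Without regulators, and with the same edge bounds, the excess delay is at most $hJ$. With regulators, the argument of [1, Thm. 3] gives the following bound.

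**Proposition 1 (Upper bound).** For all $w$ and $h$,
$$W(w,h)\le J\sum_{i=1}^h(1+\eta)^i .$$

### 5.1 Two Rails, Any Shaping Curve

**Theorem 1 (Over-provisioning does not prevent exponential delay).** Take any $\rho\ge r>0$, $b\ge L$ and $J>0$. Let
$$p=\lceil\rho/r\rceil,\qquad s=1+\left\lceil\frac{b-L}{\rho J}\right\rceil .$$
There exists $h_0$, depending only on these parameters, such that for all $h\ge h_0$,
$$W(2,h)\ \ge\ \frac{L}{\rho}\;2^{(h-h_0)/(10^4sp^2)} .$$
With Proposition 1, this gives $W(2,h)=2^{\Theta(h)}$.

**Intuition of the proof.** The mechanism of Section 2 enlarges the gap between the rails, but it consumes packets that are back to back at rate $\rho$. A slow source does not provide such packets, so the network must produce them.

We build a *convoy* of three blocks of old packets. Merging the two rails delays one copy of a block, and the other rail keeps the blocks needed for later merges. The convoy therefore falls further behind at every level. As it does so, it compresses the later data units into a back-to-back train.

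The convoy slowly loses packets, but the train it produces is much larger than this loss. We use the train to build a convoy twice as large as the original one. The formal proof is in Appendix B.

The constant $10^4$ is not optimized, and Theorem 1 is an asymptotic statement. When the regulators match the source, the growth is visible after a few hops and requires few failures.

**Theorem 2 (A few outages per edge suffice).** Assume $\rho=r$, $b=L$ and $G_0=\lfloor rJ/L\rfloor\ge2$. Let $G_{j+1}=\lfloor 3G_j/2\rfloor$. For every $j$, there is a trajectory of $\Lambda(2,2j+1)$ in which

1. one edge has constant delay $d+G_0L/r$, and all others have constant delay $d$;
2. each edge is either up (delivers everything) or down (delivers nothing), and changes state at most three times;
3. every vertex of one rail receives every data unit;
4. all but finitely many data units leave the last vertex of that rail with excess delay
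$$G_jL/r\ \ge\ (3/2)^j(G_0-1)L/r .$$

**Application to the example.** Suppose that the two edges leaving the source differ by six periods, as do the two paths of the toy example in [1]. All other edges have the same constant delay. Then $G_j$ takes the values $6,9,13,19,28,42,63,94,141,211,316$. After 21 levels the excess delay is 316 periods. Without regulators, it would be at most six.

### 5.2 The Exact Growth Rate for Wide Ladders

**Theorem 3 (The base $1+r/\rho$ is optimal).** Take any $\rho\ge r>0$, $b\ge L$, $J>0$ and $0<\varepsilon<\eta$. Let $m=\lceil4/\varepsilon\rceil$. There exists $h_0$ such that, for all $w\ge4m(m+1)^2$ and $h\ge h_0$,
$$W(w,h)\ \ge\ \frac Lr\,(1+\eta-\varepsilon)^{h-h_0}.$$
Consequently,
$$\lim_{w\to\infty}\ \liminf_{h\to\infty}W(w,h)^{1/h}=1+\frac r\rho .$$

The required width does not depend on $h$, and the limit depends on neither the burst nor the jitter.

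**Intuition of the proof.** Suppose that one level offers every data unit at $m+1$ evenly spaced delays, the largest being $X$. A vertex of the next level can then collect almost $rX$ bits in a short time, and its regulator needs almost $\eta X$ to drain them. We use this backlog as an adjustable delay line. The vertices take turns, so that the new level again offers every data unit at $m+1$ evenly spaced delays. The formal proof is in Appendix C.

## 6 Analysis of Possible Remedies

### 6.1 Packet-Ordering Functions

A packet-ordering function (POF) between the PEF and the regulator makes reshaping free when no data unit is lost before the POF [1, Thm. 5]. In a ladder, however, a data unit can be lost for one vertex and still reach the destination.

A POF holds a packet whose predecessor is missing, for at most a timeout. We call the timeout *safe* if it is at least the worst-case reordering late time offset at the input of the POF. This offset is the longest time by which a packet can arrive after a higher-numbered one. Safe timeouts are needed to avoid discarding late packets [5, Thm. 2], and [1] assumes them.

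**Proposition 2.** Insert a POF with a safe timeout before every regulator of $\Lambda(2,h)$. Let $i_0=\lceil L/(rJ)\rceil$. If $h\ge i_0$, the worst-case excess delay is at least $(2^{h-i_0+1}-2)J$.

### 6.2 Series-Parallel Graphs

A two-terminal series-parallel graph is built from single edges by series and parallel compositions. This covers redundant sections nested to any depth. Repeated use of [1, Thm. 3] gives a bound exponential in that depth, and here the bound can be greatly improved.

**Theorem 4.** Assume that the flow graph is two-terminal series-parallel with $E$ edges, and let $D=d+J$. Every regulator delays every packet by at most $E(D+b/\rho)$. The end-to-end delay is therefore at most $ED+E^2(D+b/\rho)$.

The proof counts data units in transit. A regulator can increase the delay of an individual packet, but it cannot increase the maximum number in transit through the section that it terminates. In a ladder, two regulators can hold different parts of the same upstream traffic, and this counting argument no longer applies.

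### 6.3 Serving the Lowest Sequence Number First

A *sorted regulator* has the same token bucket as the PFR. Whenever it stores a packet and has $L$ tokens, it releases the stored packet with the lowest sequence number. It never waits for a missing data unit and has no timeout.

**Proposition 3.** Suppose that every packet that reaches a sorted regulator does so within $\Delta$ of its emission by the source. Then it leaves within $\Delta+b/\rho$ of its emission. Hence, with sorted regulators at all vertices and under arbitrary losses, the end-to-end delay is at most $h(d+J+b/\rho)$ in any flow graph whose paths have at most $h$ edges.

The proof is the classical busy-period argument for earliest-deadline-first scheduling. The output satisfies the shaping curve but can remain out of order.

**Table 2.** Worst-case delay under the assumptions of Section 4.

| After each PEF | Flow graph | Delay |
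|---|---|---|
| PFR | two-rail ladder | $2^{\Theta(h)}$ |
| PFR | wide ladder | exponential, base tending to $1+r/\rho$ |
| POF with safe timeout, then PFR | two-rail ladder | $\Omega(2^h)$ |
| PFR | series-parallel | $O(E^2)$ |
| sorted regulator | any acyclic graph | $O(h)$ |

## 7 Conclusion

The delay penalty of a per-flow regulator after packet elimination compounds from hop to hop. With lossy links, one flow on a two-rail ladder has exponential worst-case delay for every fixed leaky-bucket configuration. An analysis that covers all flow graphs cannot replace the per-hop factor $1+r/\rho$ by a smaller one. Polynomial bounds are recovered on series-parallel graphs, or with regulators that use the sequence numbers to choose their service order.

We have not determined the exact growth rate on two rails. Under the assumptions of Theorem 2, it lies between $\sqrt{3/2}$ and $2$.

## Appendix A. Preliminary Results

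**Proof of Proposition 1.** Suppose that the excess delays at the input of a regulator lie in $[0,\Delta]$. Its arrivals number $j$ to $i$ were emitted within an interval of length $a_i-a_j+\Delta$. Hence
$$(i-j+1)L\le b+r(a_i-a_j+\Delta),$$
and so $\varphi(i-j)\le a_i-a_j+\eta\Delta$. By (1), $e_i\le a_i+\eta\Delta$. Therefore $W(w,h)\le(1+\eta)(W(w,h-1)+J)$, with $W(w,0)=0$. ∎

**Lemma 1 (Initial delays).** Suppose that the source emits unit $n$ at time $S_n$, with $S_{n+1}-S_n\ge L/\rho$. For each rail, choose times $t_n$ with $t_{n+1}-t_n\ge L/\rho$ and $0\le t_n-S_n\le iJ$. There is a trajectory in which each rail outputs unit $n$ at its chosen time $t_n$ at level $i$.

*Proof.* Drop all packets on the edges between different rails. Let unit $n$ reach level $l$ of a rail at time $S_n+(l/i)(t_n-S_n)$. The edges are FIFO, with delays in $[0,J]$. At every level the packets are at least $L/\rho$ apart, so no regulator delays them. ∎

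**Lemma 2 (Reduction to $b=L$).** Let $s$ be as in Theorem 1. The outputs at level $h$ of any trajectory with shaping curve $\gamma_{\rho,L}$ can be reproduced at level $sh$ with shaping curve $\gamma_{\rho,b}$.

*Proof.* Assume $b>L$. We simulate each level by $s$ levels. The first of them receives the same arrivals as the simulated level.

At a given vertex, let $e_i$ be the resulting departure times, and let $\bar e_i$ be those for $\gamma_{\rho,L}$. By (1),
$$0\le\bar e_i-e_i\le(b-L)/\rho\le(s-1)J .$$
For $l=1,\dots,s-1$, let packet $i$ reach the $l$-th next vertex of the same rail at time $e_i+\frac{l}{s-1}(\bar e_i-e_i)$. Drop all packets between different rails on these levels.

The edges are FIFO, with delays in $[0,J]$. Each of these sequences is a convex combination of two $\gamma_{\rho,b}$-constrained sequences, so it is $\gamma_{\rho,b}$-constrained and is not delayed by the regulator. The last one is $(\bar e_i)$. ∎

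## Appendix B. Proofs of Theorems 1 and 2

### B.1 Notation

Assume $b=L$, and take $L/\rho$ as the time unit. The source emits unit $n\ge0$ at time $pn$. After an initial part built with Lemma 1, all edges have zero excess delay and all events occur at integer times, called slots. Each regulator is a FIFO queue that releases one packet per slot, possibly in its slot of arrival.

We construct the trajectory level by level. The two vertices of the current level are $u$ and $v$. When we say that a vertex of the next level *takes* certain packets, its incoming edges deliver those packets and drop all others.

A *word* is a sequence of packets in consecutive slots. A vertex outputs the *tail* $T(e,n)$ if, from slot $e$ on, it outputs exactly the units $n,n+1,\dots$, with unit $n+j$ in slot
$$\max\bigl(e+j,\ p(n+j)\bigr).$$
The *age* of the tail is $e-pn$, which we require to be nonnegative. It is the excess delay of the first packet. *Pushing* the tail by $g$ replaces it by $T(e+g,n)$ and increases its age by $g$.

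We use three facts.

- **(F1)** If the age is at least $(p-1)N$, then $T(e,n)$ is a word of length $N$ followed by $T(e+N,n+N)$. The age of the latter is smaller by $(p-1)N$.
- **(F2)** Suppose that two disjoint words of length $g$ reach an empty queue during the same $g$ slots. They leave, in some order, in the $2g$ slots that start with their arrival. In particular, $g$ packets remain when their arrival ends.
- **(F3)** Suppose that $g\ge0$ packets remain in the queue just before slot $e$. A word that arrives from slot $e$ on is delayed by exactly $g$. A tail that arrives from slot $e$ on, or directly after such a word, is pushed by $g$.

Fact (F1) follows from the definition. Facts (F2) and (F3) follow from the recursion $e_i=\max(a_i,e_{i-1}+1)$ and from $p\ge1$.

We use two kinds of states of a level. Let $G$, $k$ and $g$ be positive integers.

- **Gap state $\mathcal D(G,a)$.** Vertex $u$ outputs a tail $T(e,n)$ of age at least $a$, and $v$ outputs $T(e+G,n)$.
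- **Convoy state $\mathcal C(k,g,a)$.** Let $x=kg$. From some slot $t$, vertex $v$ outputs three words $A,Y,X$ of length $x$ each, in this order and without gaps. They are directly followed by a tail of age at least $a$. Vertex $u$ outputs the word $X$ in $[t,t+x)$.

Outputs that are not specified are arbitrary. No vertex outputs a data unit twice, so $A$, $Y$, $X$ and the tail are disjoint.

### B.2 Enlarging the Gap

**Lemma 3.** Let $G\le G'\le3G/2$ be integers, and let $a\ge3G(p-1)$. From state $\mathcal D(G,a)$, the state $\mathcal D(G',a-3G(p-1))$ can be reached in two levels.

*Proof.* Let $I_j=[e+jG,e+(j+1)G)$ and $m=G'-G$. By (F1), the tail starts with three words $B_0,B_1,B_2$ of length $G$. Vertex $u$ outputs $B_j$ in $I_j$, followed by the tail $R=T(e+3G,n+3G)$. Vertex $v$ outputs $B_j$ in $I_{j+1}$, followed by $R$ pushed by $G$. Let $H$ consist of the last $m$ packets of $B_0$.

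Call the next two levels $u',v'$ and $u'',v''$. The edges are up at the following times and down otherwise. The edges $u\to v'$ and $v'\to u''$ are always down.

| Edge | Up |
|---|---|
| $v\to v'$ | always |
| $v\to u'$ | during $I_1$ |
| $u\to u'$ | during $I_1$, and from the start of $I_3$ on |
| $u'\to u''$ | from the start of $I_3$ on |
| $v'\to v''$ | always, except in the last $m$ slots of $I_1$ |
| $u'\to v''$ | during $I_2$ |

Vertex $v'$ has the same output as $v$. Vertex $u'$ receives $B_0$ and $B_1$ during $I_1$. By (F2), it outputs them during $I_1\cup I_2$, and then it outputs $R$. So $u''$ outputs $R$, whose age is at least $a-3G(p-1)$.

The packets of $H$ reach $u'$ in the last $m$ slots of $I_1$. They are therefore among the last $2m\le G$ packets of $B_0\cup B_1$ to leave $u'$. Hence they leave during $I_2$.

Before $I_2$, vertex $v''$ receives at most one packet per slot, so its queue is empty when $I_2$ starts. It has received $B_0\setminus H$, and nothing from $H\cup B_1$.

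During $I_2$, its PEF accepts exactly $H\cup B_1$. At least $l$ of these packets arrive in the first $l$ slots of $I_2$, because $v'$ delivers one packet of $B_1$ per slot. The regulator is thus busy throughout $I_2$, and $m$ packets remain at its end.

By (F3), everything that $v'$ delivers afterwards is pushed by $m$. So $v''$ outputs $R$ pushed by $G+m=G'$. ∎

**Proof of Theorem 2.** Here $p=1$, so the age condition of Lemma 3 always holds. Give excess delay $G_0$ to one edge leaving the source and zero to the other. Level 1 is then in state $\mathcal D(G_0,0)$.

Apply Lemma 3 $j$ times, with $G'=\lfloor3G/2\rfloor$. Items 1 and 2 follow from the table of edges. Item 3 holds because $v'$ and $v''$ receive every packet that $v$ outputs. The final state is $\mathcal D(G_j,0)$, and the tail on $u$ has age zero throughout. Since $G_{j+1}-1\ge\frac32(G_j-1)$, Item 4 follows. ∎

### B.3 Moving the Convoy

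**Lemma 4.** Let $k\ge3$. From state $\mathcal C(k,g,a)$, the state $\mathcal C(k-1,g,a+(k-2)g)$ can be reached in $2k-2$ levels.

*Proof.* Shift the slot labels so that $t=0$. Split $X=X_1\cdots X_k$ into words of length $g$. Write $A=A_1A^-$ and $Y=Y_1Y^-$, where $A_1$ and $Y_1$ have length $g$.

*Phase 1: $k$ levels.* We claim that after $i$ levels, for $0\le i\le k$, the outputs include the following.

| Vertex | Slots | Content |
|---|---|---|
| $v$ | $[ig,(i+1)g)$ | a word $P_i$ with packets from $A_1\cup X_1\cup\dots\cup X_i$ |
| $v$ | $[(i+1)g,\,2x+ig)$ | $A^-Y$ |
| $v$ | $[2x+ig,\,3x)$ | $X_{i+1}\cdots X_k$ |
| $v$ | from $3x$ | the original tail |
| $u$ | $[ig,\,x)$ | $X_{i+1}\cdots X_k$ |
| $u$, if $i\ge1$ | $[x,\,2x+ig)$ | $YX_1\cdots X_i$ |

For $i=0$, this is the initial state with $P_0=A_1$. Assume that it holds for some $i<k$.

The new $v$ takes from $v$ everything listed except $X_{i+1}$, and takes $X_{i+1}$ from $u$. The words $P_i$ and $X_{i+1}$ are disjoint and both arrive in $[ig,(i+1)g)$. By (F2), they leave in $[ig,(i+2)g)$. Let $P_{i+1}$ be the last $g$ of these departures.

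By (F3), the word $A^-Y$ is delayed by $g$ and now ends just before slot $2x+(i+1)g$. The queue is then empty, so $X_{i+2}\cdots X_k$ and the tail are not delayed.

The new $u$ takes from $u$ everything listed except $X_{i+1}$, and takes $X_{i+1}$ from $v$. If $i=0$, it also takes $Y$ from $v$, which outputs it in $[x,2x)$. These packets arrive in distinct slots and are not delayed. This proves the claim for $i+1$.

At the end of Phase 1, vertex $u$ outputs $YX$ in $[x,3x)$. Vertex $v$ outputs $A^-$ in $[x+g,2x)$, then $Y$ in $[2x,3x)$, then the tail. We discard $P_k$.

*Phase 2: $k-2$ levels.* At each level, the new $u$ takes $YX$ from $u$. We claim that after $i$ levels, for $0\le i\le k-2$, vertex $v$ outputs the following from slot $x+g$, without gaps:
$$A^-,\qquad Q_i,\qquad Y^-,\qquad\text{the original tail pushed by }ig .$$
Here $Q_i$ is an ordering of $Y_1\cup X_1\cup\dots\cup X_i$, and it occupies $[2x,2x+(i+1)g)$.

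For $i=0$, this holds with $Q_0=Y_1$. For the next level, the new $v$ takes all of this from $v$, and takes $X_{i+1}$ from $u$. The word $X_{i+1}$ is disjoint from the other packets taken. It arrives in $[2x+ig,2x+(i+1)g)$, together with the last $g$ packets of $Q_i$. By (F2) and (F3), these two words merge, and $Y^-$ and the tail are pushed by $g$. This proves the claim.

For $i=k-2$, the words $A^-$, $Q_{k-2}$ and $Y^-$ all have length $(k-1)g$. Moreover, $u$ outputs $Y^-$ in $[x+g,2x)$, the slots in which $v$ outputs $A^-$. This is the required convoy state, with starting slot $x+g$. ∎

**Lemma 5.** Let $x=kg$.

1. A level in state $\mathcal D(2x,3x(p-1))$ is also in state $\mathcal C(k,g,0)$.
2. From state $\mathcal C(k,g,a)$, the state $\mathcal D(x,a)$ can be reached in two levels.

*Proof.* For Item 1, (F1) shows that the tail starts with three words $A,Y,X$ of length $x$. Vertex $v$ outputs them from slot $t=e+2x$, followed by a tail. Vertex $u$ outputs the third word in $[e+2x,e+3x)$.

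For Item 2, take $t=0$. Vertex $v'$ takes $A$ and $Y$ from $v$, and $X$ from $u$. By (F2) and (F3), it outputs $Y$ in $[2x,3x)$. Vertex $u'$ takes $X$ and the tail from $v$, so it outputs $X$ in those same slots.

Next, $u''$ takes the tail from $u'$. Vertex $v''$ takes $Y$ from $v'$, and takes $X$ and the tail from $u'$. By (F2) and (F3), it outputs the tail pushed by $x$. ∎

### B.4 Proof of Theorem 1

First assume $b=L$. Let $K=100p$, and let $\mathcal S_g$ denote the state $\mathcal D(2Kg,3Kg(p-1))$. We show that $\mathcal S_{2g}$ can be reached from $\mathcal S_g$ in at most $K^2$ levels. Put $y=Kg/2$, which is an even integer.

By Lemma 5, a level in state $\mathcal S_g$ is in state $\mathcal C(K,g,0)$. Apply Lemma 4 for $k=K,K-1,\dots,K/2+1$. This uses $3K^2/4-K/2$ levels and gives $\mathcal C(K/2,g,a)$, with
$$a=\sum_{k=K/2+1}^{K}(k-2)g=\Bigl(75p-\frac32\Bigr)y .$$
By Lemma 5, two more levels give $\mathcal D(y,a)$.

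Now apply Lemma 3 six times, with the successive gaps
$$y\to\tfrac32y\to2y\to3y\to4y\to6y\to8y .$$
This uses twelve levels. It reduces the guaranteed age by
$$3\bigl(1+\tfrac32+2+3+4+6\bigr)(p-1)y=52.5\,(p-1)y .$$
Since $75p-\frac32\ge64.5\,(p-1)$, the age condition holds at each application, and at least $12(p-1)y$ remains.

As $8y=2K(2g)$ and $12y=3K(2g)$, the final state is $\mathcal S_{2g}$. The number of levels used is $3K^2/4-K/2+14\le K^2$.

By Lemma 1, the state $\mathcal S_1$ can be reached at some level $h_1$ that depends only on $p$ and $J$. Indeed, the two required tails, starting with unit 0, have spacing at least one and bounded excess delay.

Hence $\mathcal S_{2^j}$ is reached by level $h_1+jK^2$. In this state, the first packet of the tail of $v$ has excess delay at least $2^{j+1}K$. By monotonicity in $h$,
$$W(2,h)\ge2^{(h-h_1)/K^2}\qquad\text{for all }h\ge h_1,$$
in units of $L/\rho$.

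For general $b$, apply Lemma 2 to this bound at level $\lfloor h/s\rfloor$, and take $h_0=s(h_1+1)$. ∎

## Appendix C. Proof of Theorem 3

Take $L/r$ as the time unit, so that $L/\rho=\eta\le1$. The source emits unit $n$ at time $n$. Slot $\tau$ now means the interval $[\tau,\tau+1)$. Let $\beta=(b-L)/\rho$, and note that $\eta m>4$.

Equation (1) has the following consequences.

- **(G1)** $e_{i+1}\le\max(a_{i+1},e_i+\eta)$.
- **(G2)** $e_{i+k}\ge a_i+k\eta-\beta$. If $e_i>a_i$, then also $e_{i+k}\ge e_i+k\eta$.
- **(G3)** Adding one arrival ahead of a packet increases the departure time of that packet by an amount in $[0,\eta]$.

Say that a level is in state $\mathcal M(g)$ if, for all sufficiently large $n$ and all $j\in\{0,\dots,m\}$, one of its vertices outputs unit $n$ during slot $n+jg$.

Let $g\ge\max(2m,\beta)$ be an integer, and let $g'=g+\lfloor(\eta-3/m)g\rfloor$. We show that $\mathcal M(g')$ can be reached from $\mathcal M(g)$ in one level, using edges of zero excess delay. Put $q=\lfloor g/(2m)\rfloor\ge1$.

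**One task.** Fix $j$ and a large integer $t$, and let $c=j(g'-g)$. Then $0\le c\le(\eta m-3)g$. The *targets* of task $(j,t)$ are the $q$ units $n$ with
$$n+jg\in\{t,t+2,\dots,t+2(q-1)\}.$$
A vertex of the new level takes each target during slot $n+jg$. Its task is to output it during slot $n+jg+c=n+jg'$.

For this purpose, it may take other packets during the window of $g$ slots $[t+2q-g,\,t+2q)$. In slot $\tau$, the units $\tau-ig$, for $0\le i\le m$, are available. Over the window these units are all distinct, because the slots are distinct modulo $g$.

We assume that the regulator starts the window empty and with at least $L$ tokens. If $c=0$, the vertex takes only the targets, and by (G1) it does not delay them. Now let $c\ge1$.

If the vertex takes nothing before the first target, this target leaves during slot $t$. If it takes all $(m+1)(g-2q)$ packets available before slot $t$ in the window, then by (G2) the target leaves no earlier than
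$$t+\bigl(\eta(m+1)-1\bigr)(g-2q)-\beta\ \ge\ t+(\eta m-1)\Bigl(1-\frac1m\Bigr)g-g\ \ge\ t+c .$$
Add these packets one at a time. By (G3), some choice makes the target leave during slot $t+c$.

Suppose now that a target arrives during slot $\tau$ and leaves during slot $\tau+c$. The next target arrives during slot $\tau+2$. If the vertex takes nothing in between, (G1) shows that this target leaves before $\tau+c+3$. If it takes all $m+1$ packets available in slot $\tau+1$, (G2) shows that it leaves no earlier than
$$\tau+c+(m+2)\eta\ge\tau+c+2 .$$
By (G3), some choice makes it leave during slot $\tau+c+2$. This choice does not affect earlier departures. By induction, the task can be completed.

**Sharing the tasks.** Consider a task whose window starts at $\tau_0$. It uses only units numbered in $[\tau_0-mg,\tau_0+g)$. Its last packet leaves before $\tau_0+g-1+c$, so the regulator is empty and has at least $L$ tokens by $\tau_0+(m+1)g$. One vertex can therefore perform any sequence of tasks whose windows start at least $(m+1)g$ apart.

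For each $j$, the tasks with large $t\equiv0$ or $1\pmod{2q}$ cover all large $n$. Assign the tasks of each of these two residues cyclically to $R=2m(m+1)$ vertices. Since $q\ge g/(4m)$, the windows at one vertex start $2qR\ge(m+1)g$ apart. In total, $2R(m+1)=4m(m+1)^2$ vertices suffice to establish $\mathcal M(g')$.

**Iteration.** Because $g\ge m$,
$$g'\ge(1+\eta-3/m)g-1\ge(1+\eta-\varepsilon)g .$$
By Lemma 1, the state $\mathcal M(g_0)$, with $g_0=\max(2m,\lceil\beta\rceil)$, can be reached at some level $h_0$. At level $h\ge h_0$, we thus obtain $\mathcal M(g)$ with $g\ge(1+\eta-\varepsilon)^{h-h_0}$. In this state, some packets have excess delay at least $mg$.

This proves the lower bound. The limit follows with Proposition 1. ∎

## Appendix D. Proofs for Section 6

**Proof of Proposition 2.** Call the rails $u$ and $v$, and let $T_i$ be the timeout at $v_i$. The source emits units $0,1,2$ at times $0,P,2P$, with $P=L/r$. Rail $u$ carries them with zero excess delay.

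Rail $v$ carries only unit 1, with excess delay $J$ on each edge. The edges between the rails drop everything. Unit 0 is missing at each POF of rail $v$, so unit 1 waits for every timeout. Its excess delay at the output of $v_i$ is
$$\Theta_i=\Theta_{i-1}+J+T_i,\qquad\Theta_0=0 .$$

For $i\ge2$, modify this trajectory by letting the edge $u_{i-1}\to v_i$ deliver unit 2 with zero excess delay. Unit 2 reaches $v_i$ at time $2P$, and unit 1 at time $P+\Theta_{i-1}+J$. A safe timeout must therefore satisfy $T_i\ge\Theta_{i-1}+J-P$. Hence
$$\Theta_i+2J-P\ge2(\Theta_{i-1}+2J-P).$$
Since $\Theta_{i_0}\ge i_0J\ge P$, we obtain $\Theta_h\ge(2^{h-i_0+1}-2)J$. ∎

**Proof of Theorem 4.** Consider a block $H$ of the series-parallel decomposition, with $|H|$ edges, input terminal $x$ and output terminal $z$. A data unit is *pending in $H$* at a given time if it has left $x$ and a copy will reach $z$ through $H$, but no copy has yet done so. Let $N_H=|H|\lfloor(b+\rho D)/L\rfloor$.

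We first prove a property of the regulator. Suppose that all edges entering $z$ belong to $H$, and that at most $N$ units are ever pending in $H$. Consider the units that reach $z$. Let $s_i$, $a_i$ and $e_i$ be their times of departure from $x$, first arrival at $z$ and departure from $z$, each sequence sorted separately.

We have $s_i\le a_i\le s_{i+N}$, where the second inequality applies whenever $s_{i+N}$ exists. The sequence $(s_i)$ is $\gamma_{\rho,b}$-constrained. By (1),
$$e_i\le\max_{j\le i}\bigl(s_{j+N}+\varphi(i-j)\bigr)\le s_{i+N}.\tag{2}$$
So at any time, at most $N$ of these units have left $x$ but not $z$.

Moreover,
$$e_i-a_i\le NL/\rho .\tag{3}$$
To see this, consider each term of (1). If $i-j\le N$, then $\varphi(i-j)\le NL/\rho$. Otherwise,
$$a_i-a_j\ge s_i-s_{j+N}\ge\varphi(i-j-N)\ge\varphi(i-j)-NL/\rho .$$

We now show by induction that at most $N_H$ units are ever pending in $H$.

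- For a single edge, the pending units left $x$ during the last $D$ time units, and the output of $x$ is $\gamma_{\rho,b}$-constrained.
- For a parallel composition, a unit pending in $H$ is pending in at least one of the two components.
- For a series composition of $H_1$ and $H_2$, a pending unit either has not yet left the junction or is pending in $H_2$. All edges entering the junction belong to $H_1$, so (2) bounds the number of units of the first kind by $N_{H_1}$.

Every vertex other than the source is the junction of a series composition or the sink of the whole graph. Thus (3) applies to it with $NL\le E(b+\rho D)$. Summing along a path gives the end-to-end bound. ∎

**Proof of Proposition 3.** Let unit $n$ be emitted at time $S_n$ and leave the regulator at time $t>S_n+\Delta$. Let $[t_0,t)$ be the maximal interval throughout which the regulator, after any instantaneous releases, stores a unit numbered at most $n$. Then $t_0\le S_n+\Delta$.

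During this interval the bucket holds fewer than $L$ tokens after releases, so it does not overflow. It is empty once unit $n$ has left. All tokens earned in $(t_0,t]$ are therefore spent, and the service rule spends them on units numbered at most $n$.

By maximality of the interval, these units arrived no earlier than $t_0$. They were thus emitted in $[t_0-\Delta,S_n]$. Hence
$$\rho(t-t_0)\le b+r(S_n+\Delta-t_0)\le b+\rho(S_n+\Delta-t_0),$$
which gives $t\le S_n+\Delta+b/\rho$. The end-to-end bound follows by induction in topological order. ∎
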